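# Dimension-Free Byzantine Tolerance with Polynomially Many Workers: About $d$ Bits Each without Cryptography, $d^{3/4}$ with Per-Worker Random Oracles, and $d^{\varepsilon}$ under LWE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distributed learning systems compress their messages to save bandwidth and validate them to resist Byzantine workers. We ask how far the two goals are compatible. Each of polynomially many workers holds an independent $d$-dimensional gradient with norm at most $\sqrt d$ and covariance at most $I$. A small constant fraction of the workers is Byzantine, and the server must estimate the mean with error independent of $d$. We show that the number of bits each worker must send is (1) $\tilde\Theta(d)$ against unbounded attackers, and against efficient ones too if one-way functions do not exist; (2) $\tilde\Theta(d^{3/4})$ if each worker shares its own random oracle with the server and attackers make polynomially many queries; and (3) at most $d^\varepsilon$, for every $\varepsilon>0$, against efficient attackers under the learning with errors (LWE) assumption. The lower bounds allow any number of rounds. The protocols are synchronous and use at least $d^5$ workers.

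**Keywords:** distributed learning; communication; Byzantine tolerance; cryptography; lower bounds

## 1. Introduction

Bandwidth and trust are both scarce in distributed training. A remote worker often cannot upload a whole gradient, and the server cannot assume that what arrives is genuine. Xie, Koyejo, and Gupta [1] built ZenoPS to address both problems in one system. Its workers compress their updates, and a separate component, the validator, screens them using trusted data.

The error bounds of ZenoPS are driven by the validator's own batch size. They leave open the question behind the design: how short can the messages be if the server is to obtain an accurate gradient from untrusted workers?

Each problem has a satisfactory answer on its own. With whole gradients, spectral filtering tolerates a fraction $\beta$ of Byzantine workers with error $O(\sqrt\beta)$ in every dimension [3,4]. With honest workers, a few bits from each suffice if there are enough workers. We show that the cost of having both depends on what cryptography is available.

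| Attackers | Bits per worker for dimension-free error | Theorems |
|---|---|---|
| Unbounded, or efficient if there are no one-way functions | $\tilde\Theta(d)$ | 1, 3(a) |
| Polynomially many queries to per-worker random oracles | $\tilde\Theta(d^{3/4})$ | 2, 3(b) |
| Efficient, under LWE | at most $d^\varepsilon$ | 3(c) |

The table concerns the setting of the abstract, which Section 3 makes precise. Our results are the following.

- **Compression alone forfeits dimension-free tolerance.** Against unbounded attackers, no combination of compression, error correction, and interaction saves more than logarithmic factors. A larger saving against efficient attackers implies one-way functions.
- **Hashing gives the exponent $3/4$.** We give a protocol with $\tilde O(d^{3/4})$ bits per worker and prove it optimal, up to logarithms, with per-worker random oracles. The matching attack never sends a false answer. It only chooses inputs and decides when to fall silent.
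- **Encrypted questions remove the barrier.** Under LWE, $d^\varepsilon$ bits suffice.
- **Validation data are no substitute.** If the attackers know the validation set, the unbounded and random-oracle lower bounds persist until it has $\Omega(d)$ samples. At that size the validator can estimate the gradient alone.

Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 describes the protocols, and Section 5 states the guarantees, whose proofs are in Appendix A. Section 6 lists the limitations.

## 2. Related Work

Byzantine-tolerant SGD was introduced in [2], and spectral filtering [3,4] is applied to federated learning in [5]. Compression is combined with Byzantine tolerance in [1,6], and robust aggregation of quantized or sign vectors is analyzed in [7,8]. Without attackers, constant error from $b$-bit messages already needs on the order of $d^2/b$ workers [9], so polynomially many workers are unavoidable when $b\le d$.

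The closest lower bounds concern manipulation attacks. The authors of [10] showed that local privacy amplifies such attacks, and the authors of [11] proved the same for short messages when estimating discrete distributions. Both treat non-interactive protocols and unbounded attackers. Theorem 1 builds on their idea of hiding a random perturbation of the data. Its passage to efficient attackers uses [19], in the spirit of [20].

Cryptographic defenses are known for randomized response [12]. The authors of [13] recently showed that committed reports remain exposed to selective dropout in private histograms. Selective dropout is also the classical obstacle to fair coin tossing [14,15], where the random-oracle lower bound [16] uses the learner of [17], as we do. Our attack also borrows moment matching from [18]. The certification layer follows [21,22], communication-preserving secure computation goes back to [27], and the filter adapts [4].

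We are not aware of an earlier separation of the three regimes. The main new ingredients are the dropout-resistant moment estimator of Section 4.3 and the matching attack of Theorem 2.

## 3. Preliminaries

### 3.1. Notations

| Notation | Description |
|---|---|
| $d$, $n$ | Dimension and number of workers |
| $\beta$ | Byzantine fraction, a constant in $(0,1/2)$ |
| $b$ | Total number of bits sent by an honest worker |
| $\lambda$ | Security parameter and hash length |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean or operator norm, and Frobenius norm |
| $\mathcal D_\mu$ | Product distribution on $\{\pm1\}^d$ with mean $\mu$ |

Asymptotics are for $d\to\infty$ with $\beta$ fixed. A tilde hides powers of $\log d$.

### 3.2. Problem Formulation

A vector $x\in\mathbb R^d$ is *legal* if $\|x\|\le\sqrt d$ and its entries lie on a fixed grid of $O(\log d)$-bit numbers containing $0$ and $\pm1$. A distribution on legal vectors is *admissible* if its covariance is at most $I$. Honest workers hold independent samples from an admissible distribution with unknown mean $\mu$. The server, which includes the validator, outputs an estimate $\hat\mu$.

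Workers communicate only with the server, and all parties have independent private coins. The server sends arbitrary prompts in any adaptive order. Without loss of generality, it prompts each worker $b$ times for one bit. We assume $n\ge d$. The number of workers, the prompt lengths, and the number and lengths of honest oracle queries are bounded by a fixed polynomial in $d$.

This is the aggregation step of distributed SGD. It is also a complete training problem, since $F(y)=\frac12\mathbb E\|y-X\|^2$ has $\nabla F(y)=y-\mu$. Our lower bounds therefore apply to the final gradient norm of any training run in which each worker holds one sample and sends $b$ bits in total.

### 3.3. Byzantine Failures

**Definition 1** (Threat model)**.** *Before the inputs are drawn, an attacker who knows the distribution corrupts at most $\beta n$ workers. They may send anything or fall silent. We consider three classes of attackers.*

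- *An* unbounded *attacker has no computational limit.*
- *An* efficient *attacker is a polynomial-size circuit family. In this case the protocol runs in polynomial time.*
- *A* query-bounded *attacker has unlimited time and makes polynomially many queries to independent random oracles $\mathcal O_1,\dots,\mathcal O_n$. The server and the attacker may query all of them. Honest worker $i$ queries only $\mathcal O_i$.*

The last class models an ideal hash function with a separate domain for each worker.

**Definition 2** (Dimension-free tolerance)**.** *A protocol has dimension-free error against a class if there is a constant $C$ such that, for every attacker in the class and every sequence of admissible distributions, $\Pr[\|\hat\mu-\mu\|>C]\le1/3$ for all large $d$.*

## 4. Methodology

The protocols are synchronous. The server keeps one session per worker, and honest workers always answer. The validator checks that each answer is consistent with a committed gradient. The server uses these answers to estimate moments and to filter the committed gradients.

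### 4.1. Certified Answers

Let $\mathrm{Enc}$ be a polynomial-time binary code that efficiently corrects a constant fraction of errors. Worker $i$ first sends the Merkle root of $\mathrm{Enc}(x_i)$.

In each later round it receives a circuit $C$. It replies with $y=C(x_i)$ and with the Merkle root of a PCP of proximity for the statement "the committed string encodes a legal $x$ with $C(x)=y$". The validator runs the proximity verifier $\lceil\log^2d\rceil$ times, and the worker opens the requested positions. A worker that fails or falls silent is dropped permanently. A round costs $|y|+O(\lambda\log^3d)$ bits.

### 4.2. Byzantine Tolerance

The server maintains a weight function $w$, a center $\nu$, and a scale $\Lambda$. Write $y_i=x_i-\nu$. Put $w_i=w(x_i)$ for live workers and $w_i=0$ for dropped ones.

**Definition 3** (Accurate call)**.** *A call to* MOMENTS *returns a vector $\hat m$ and a symmetric matrix $\hat M$. It is accurate if there are weights $\tilde w_i$, each between the values of $w_i$ after and before the call, such that*
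$$\Big\|\hat m-\frac1n\sum_i\tilde w_iy_i\Big\|\le\sqrt{\beta\Lambda},\qquad\Big\|\hat M-\frac1n\sum_i\tilde w_iy_iy_i^\top\Big\|\le\sqrt{\beta\Lambda}.$$

**Algorithm 1** Filtering with dropouts, where $\eta=10^{-3}$.

1. Set $w\equiv1$, $\nu=0$, and $\Lambda=4d/\eta$.
2. Set $Z=0$, and repeat the following $\lceil16\ln d\rceil$ times.
   - (a) Set $U=e^Z/\operatorname{tr}e^Z$, $h=4d$, and $\operatorname{sc}(x)=(x-\nu)^\top U(x-\nu)$. Call MOMENTS.
   - (b) While $\langle U,\hat M\rangle>5\eta\Lambda$ and $h>1$: halve $h$, multiply $w(x)$ by $(1-\operatorname{sc}(x)/h)_+$, and call MOMENTS.
   - (c) Add $(\hat M+\eta\Lambda I)/(2\Lambda)$ to $Z$.
3. Call MOMENTS. Replace $\nu$ by the projection of $\nu+\hat m$ onto the ball of radius $\sqrt d$, and halve $\Lambda$.
4. If $\Lambda\ge8/\eta$, return to step 2. Otherwise output $\nu$.

The algorithm makes $O(\log^3d)$ calls.

### 4.3. Communication Reduction

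Let $\phi_i=\sqrt{w(x_i)}\,(1,y_i)\in\mathbb R^{d+1}$, so that $\|\phi_i\|^2\le5d$. Both required moments are blocks of a weighted average of the matrices $\phi_i\phi_i^\top$.

**Algorithm 2** MOMENTS with public questions.

1. Let $k=\lceil\sqrt d\rceil$ and $R=\lceil C_1\beta^{-1/2}d^{1/4}\log^2d\rceil$, for a large constant $C_1$. Run $R$ blocks of $2k$ rounds.
2. In round $t$, draw fresh uniform $r_{it}\in\{\pm1\}^{d+1}$ and request the certified value $\langle r_{it},\phi_i\rangle$. Set $g_{it}=\langle r_{it},\phi_i\rangle r_{it}$. Unanswered rounds count as zero.
3. Let $u_{ij}$ and $v_{ij}$ be the averages of $g_{it}$ over the first and second halves of block $j$.
4. Read $\hat m$ and $\hat M$ from the symmetric part of $\frac1{nR}\sum_{i,j}u_{ij}v_{ij}^\top$.

A Byzantine worker sees each answer before sending it, but it can quit only once. Withholding one answer shifts its block estimate, in a given direction, by about $d/k^{3/2}$. Quitting in reaction to the accumulated noise shifts it by about $\sqrt{d/k}$. The two effects balance at $k=\sqrt d$, where both equal $d^{1/4}$. Averaging over $d^{1/4}$ blocks reduces them to a constant, at a cost of $d^{3/4}$ rounds.

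### 4.4. Encrypted Questions

With homomorphic encryption, a call takes one round. After the commitments, the server generates keys and publishes encryptions of independent sign vectors $r_i,r_i'$ for every worker and every call. It keeps the state of Algorithm 1 encrypted and pads the number of calls to its maximum.

Worker $i$ homomorphically evaluates $\langle r_i,\phi_i\rangle$ and $\langle r_i',\phi_i\rangle$. The resulting ciphertexts are a public function of $x_i$, so they can be certified as in Section 4.1. The server homomorphically forms the symmetric part of
$$\frac1n\sum_{i\text{ live}}\langle r_i,\phi_i\rangle\langle r_i',\phi_i\rangle\,r_ir_i'^\top\tag{1}$$
and updates its state. It decrypts only the final output.

## 5. Theoretical Analysis

### 5.1. Assumptions

Security is against polynomial-size circuits. Theorems 1 and 2 use neither of the following assumptions.

**Assumption 1.** *Collision-resistant hash functions exist.*

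**Assumption 2.** *For every polynomial depth bound, there is a semantically secure bit encryption scheme with deterministic gate-by-gate homomorphic evaluation up to that depth. All ciphertexts have size $\mathrm{poly}(\lambda)$, independent of the depth. With overwhelming probability over the keys and fresh ciphertexts, all evaluations decrypt correctly.*

Both follow from standard forms of LWE; see [24] for Assumption 2.

### 5.2. Lower Bounds

Below, $c>0$ depends only on the polynomial bound in Section 3.2.

**Theorem 1** (Without cryptography)**.** *Let $b\le d$, and consider any protocol without oracles.*

*(a) There are an admissible distribution and an unbounded attacker such that, with probability $1-o(1)$,*
$$\|\hat\mu-\mu\|\ge c\beta\sqrt{\frac{d}{(b+\log d)\log d}}.$$

*(b) If the protocol runs in polynomial time and one-way functions do not exist, an efficient attacker achieves the same for infinitely many $d$.*

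**Theorem 2** (With ideal hashing)**.** *Let $b\le d^{3/4}$, and consider any protocol with per-worker random oracles. There are an admissible distribution and a query-bounded attacker such that, with probability $1-o(1)$,*
$$\|\hat\mu-\mu\|\ge\frac{c\beta}{\log d}\sqrt{\frac{d^{3/4}}{b+\log d}}.$$
*Every Byzantine worker runs the honest program on a legal input until it possibly falls silent.*

Dimension-free error thus needs $b=\Omega(d/\log d)$ and $b=\Omega(d^{3/4}/\log^2d)$, respectively. Both attacks make the server's entire view nearly independent of the direction of the true gradient. The second survives even if correct execution is enforced for free.

**Corollary 1** (Validation data)**.** *Suppose the server also holds $m$ trusted samples, which the attacker knows. Then Theorems 1(a) and 2 hold with each bound replaced by its minimum with $c\sqrt{d/m}$.*

### 5.3. Upper Bounds

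**Theorem 3** (Dimension-free protocols)**.** *Let $\beta\le1/16000$ and $d^5\le n\le\mathrm{poly}(d)$, and fix $\varepsilon>0$. There are synchronous polynomial-time protocols with $\|\hat\mu-\mu\|\le300\sqrt\beta$ with probability $1-o(1)$, for every admissible distribution, at the following costs.*

*(a) Against unbounded attackers, $b=O(d\log d)$.*

*(b) Against query-bounded attackers, $b=\tilde O(d^{3/4})$. Under Assumption 1, $b=O(d^{3/4+\varepsilon})$ against efficient attackers.*

*(c) Under Assumptions 1 and 2, $b=O(d^\varepsilon)$ against efficient attackers.*

*The attacker may see all messages and all honest inputs. In (a) and (b) it may also see the server's current state.*

Part (a) is known [3,4] and is included for comparison.

## 6. Conclusions

In the model above, the uplink cost of dimension-free Byzantine tolerance has exponent $1$ without cryptography, $3/4$ with per-worker ideal hashing, and $0$ under LWE. A validator that checks consistency can save a polynomial factor that a small, known validation set cannot.

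Several restrictions remain. We have not optimized the number of workers or the tolerated fraction, and the protocols establish possibility only. Theorem 2 does not cover one oracle shared by all honest workers, and it does not prove that beating $d^{3/4}$ implies public-key cryptography. It locates the threshold for dimension-free error, but we do not claim that its error bound is tight below that threshold.

## Appendix A. Proofs

### A.1. Tools

Let $p=\lceil C_0\ln d\rceil$, $\delta=e^{-p}$, and $B=b+p$. The constant $C_0$ is large enough that $nd^3\sqrt\delta=o(1)$. Densities and Fourier coefficients on $\{\pm1\}^d$ refer to the uniform measure. We use five published results.

**Hypercontractivity** [25]. We have $\|g\|_{L^p}^2\le\|g\|_*^2:=\sum_Sp^{|S|}\hat g(S)^2$, and $\sum_S\rho^{|S|}\hat f(S)^2\le\|f\|_{L^{1+\rho}}^2$ for $\rho\in[0,1]$. For a density $f\le e^B$, the choice $\rho=1/B$ bounds the latter sum by $e^2$. Hence, whenever $0\le\rho\le1/B$,
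$$\sum_{|S|\ge j}\rho^{|S|}\hat f(S)^2\le e^2(\rho B)^j.\tag{A1}$$

**Hanson–Wright** [26]. For uniform $X$ and symmetric $A$, the probability that $X^\top AX-\operatorname{tr}A>C(\|A\|_F\sqrt u+\|A\|u)$ is at most $2e^{-u}$. So if $X$ has density at most $e^B$, then
$$X^\top AX-\operatorname{tr}A\le O\big(\|A\|_F\sqrt B+\|A\|B\big),\tag{A2}$$
both in expectation and with probability $1-\delta$.

**Posterior estimation** [19]. If one-way functions do not exist, neither do distributionally one-way functions. Sampling preimages repeatedly then gives the following. For every polynomial-time samplable pair of a string $Y$ and a bit $\chi$, and every constant $C$, polynomial-size circuits estimate $\Pr[\chi=1\mid Y]$ with mean absolute error at most $d^{-C}$, for infinitely many $d$.

**Independence learner** ([17]; see also [16]). Consider a two-party random-oracle protocol with at most $Q$ queries and messages. There is a deterministic eavesdropper that reads the transcript and queries the oracle after each message, making $\mathrm{poly}(Q/\delta)$ queries in total. After each message, conditionally on its view, the two parties' views are within expected total variation $\delta$ of the product of their marginals.

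**PCPs of proximity** [23]. Fix $\Delta>0$. Given a circuit, a polynomial-time verifier reads $O(1)$ bits of an assignment and of a proof. A satisfying assignment has a polynomial-time computable proof that is always accepted. An assignment that is $\Delta$-far from all satisfying ones is rejected with probability at least $1/2$, whatever the proof.

**Lemma A1.** *Let $a_1,\dots,a_b\ge0$ be adapted to $(\mathcal F_t)$, with $\mathbb E[\sum_{u\ge t}a_u\mid\mathcal F_t]\le A$ for all $t$. Then $\sum_ta_t\le epA$ with probability at least $1-\delta$.*

**Proof.** We have $(\sum_ta_t)^p\le p!\sum_{t_1\le\dots\le t_p}a_{t_1}\cdots a_{t_p}$. Conditioning successively, from the last index to the first, bounds the expectation by $p!A^p$. Apply Markov's inequality. □

### A.2. Reduction to One Link

A *link* consists of a worker, honest or not, and its oracle if it has one.

**Lemma A2.** *Suppose the links have independent randomness, and each has a null version and an attacked version. Let $\mathsf Q^0$, $\mathsf Q$, and $\mathsf Q^i$ be the laws of the server's view when no link, every link, and only link $i$ is attacked. Then $\mathrm{TV}(\mathsf Q^0,\mathsf Q)\le\sum_i\mathrm{TV}(\mathsf Q^0,\mathsf Q^i)$.*

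**Proof.** The probability of a view is the probability of the server's coins times one factor per link. That factor is the probability that the link gives the recorded replies to the recorded prompts and oracle queries. Let $W_i$ be the ratio of the attacked factor to the null factor. Then
$$\mathrm{TV}(\mathsf Q^0,\mathsf Q)=\mathbb E_0\Big(1-\prod_iW_i\Big)_+\le\sum_i\mathbb E_0(1-W_i)_+=\sum_i\mathrm{TV}(\mathsf Q^0,\mathsf Q^i).\qquad\square$$

In both lower bounds, the honest distribution is $\mathcal D_{\gamma z}$ with $z$ uniform in $\{\pm1\}^d$. It is admissible and has density $\ell_{\gamma z}(x)=\prod_j(1+\gamma z_jx_j)$. Each worker is corrupted independently with probability $\alpha=\beta/2$. The budget $\beta n$ is exceeded with probability $o(1)$, and in that case the attacker gives up.

We will construct null links that do not depend on $z$ and satisfy
$$\mathbb E_z\mathrm{TV}(\mathsf Q^0,\mathsf Q^i)=o(1/n)\quad\text{uniformly in }i.\tag{A3}$$
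Under $\mathsf Q^0$ the output is independent of $z$. So $\hat\mu_jz_j\le0$ for at least $d/4$ coordinates, with probability $1-o(1)$. By Lemma A2, the attack forces
$$\|\hat\mu-\mu\|\ge\gamma\sqrt d/2\tag{A4}$$
with probability $1-o(1)$, on average over $z$ and hence for some $z$.

### A.3. Proof of Theorem 1

**Part (a).** Take any $\gamma\le\alpha/(2e^2\sqrt{pB})$. The null link is an honest worker with a uniform input. All expectations below are over $z$ and the null execution.

Fix a link, and let $h_t$ be its history through bit $t$. Let $\pi_x(h_t)$ be the probability that input $x$ produces these bits from these prompts. Put
$$\pi(h_t)=\mathbb E_x\pi_x(h_t),\qquad f_t(x)=\pi_x(h_t)/\pi(h_t).$$
The likelihood ratio of an honest worker with input from $\mathcal D_{\gamma z}$ is
$$L_t=\sum_S\gamma^{|S|}\hat f_t(S)z_S,\qquad\text{where }z_S=\prod_{j\in S}z_j.$$
For fixed $z$, it is a martingale. Define $G_t$ by $(1-\alpha)L_t+\alpha G_t=1$, and let $\bar G_t$ be $G_t$ clipped to $[1/2,3/2]$.

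Given the randomness outside the link, there are at most $2^b$ histories. Hence $\pi(h_t)\ge e^{-B}$ except with probability $\delta$. For such histories, $f_t\le e^B$, and (A1) gives
$$\|G_t-1\|_{L^p(z)}\le e\gamma\sqrt{pB}/\alpha\le1/(2e).$$
Thus $\mathbb E_z|G_t-\bar G_t|\le\mathbb E_z|2(G_t-1)|^p\le\delta$. For the other histories, $\mathbb E_zL_t=1$ gives $\mathbb E_z|G_t-1|\le2/\alpha$. Altogether,
$$\mathbb E|G_t-\bar G_t|\le3\delta/\alpha.$$

A Byzantine worker chooses bit $t$ with probability proportional to its null conditional probability times the resulting value of $\bar G_t$. The normalizer $Z_t$ is at least $1/2$. Since $G_t$ is a martingale, $\mathbb E|Z_t-\bar G_{t-1}|\le6\delta/\alpha$. The likelihood ratio of this worker is
$$\prod_t\frac{\bar G_t}{Z_t}=\bar G_b\prod_t\frac{\bar G_{t-1}}{Z_t}\ge\bar G_b-3\sum_t|Z_t-\bar G_{t-1}|.$$
Mixing it with the honest ratio $L_b$, with weights $\alpha$ and $1-\alpha$, gives $\mathbb E(1-W_i)_+\le21b\delta$. This proves (A3), and (A4) gives the claim.

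**Part (b).** Round $\gamma$ down to a power of two. The strategy needs two quantities.

- The null probability of the next bit is a posterior probability in the null execution, which is efficiently samplable.
- The value $\bar G_t$ is an $O(1/\alpha)$-Lipschitz function of $L_t/(1+L_t)$. The latter is the posterior, given $(z,h_t)$, of a fair bit that decides whether worker $i$ draws from $\mathcal D_{\gamma z}$ or from $\mathcal D_0$ while all other links are null. This experiment dominates one half of the null law.

Apply posterior estimation to a single sampler that picks $z$, $i$, $t$, and one of the two tasks at random, and includes these choices in $Y$. For infinitely many $d$, both quantities are then estimated with mean error $d^{-C}$ under the null, for every $i$ and $t$, with $C$ as large as we wish.

An error in $\bar G_t$ for a candidate bit affects the strategy in proportion to that bit's null probability. So the law of each bit is reproduced with mean error $O(d^{-C})$ under the null. By part (a), the mean error is $O(d^{-C}+b\delta)$ when link $i$ alone is attacked. Coupling the exact and approximate strategies bit by bit adds $O(bd^{-C}+b^2\delta)$ to (A3). □

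### A.4. Proof of Theorem 2

Put $a=2(1-\alpha)/\alpha$ and $\theta=a\gamma$. Take any $\gamma$ such that
$$\theta\le\frac{c_0}{p\sqrt{Bd^{1/4}}},\tag{A5}$$
where $c_0$ is a small absolute constant. The largest such $\gamma$ turns (A4) into the stated bound.

An attacked link is one of three types:

- with probability $1-\alpha$, it is honest;
- with probability $\alpha/2$, it runs the honest program on an input from $\mathcal D_{-\theta z}$;
- with probability $\alpha/2$, it is a *quitter*, which runs the honest program on a uniform input and may fall silent.

A null link always has a uniform input. With probability $\alpha/2$ it is a quitter whose rule does not involve $z$.

**Step 1: Fixing the environment.** An *environment* is a strategy, independent of $z$, that prompts one link and queries its oracle within the server's polynomial bounds. There are finitely many deterministic environments.

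It suffices to find, for each distribution over environments, quitting rules with a uniform polynomial query bound under which the two links have distance $\mathbb E_z\mathrm{TV}=o(1/n)$. Indeed, with the environment's coins included in its view, this distance is linear in that distribution. The minimax theorem then gives a finite mixture of rules that works for every environment. By convexity of total variation, a link can sample its rules privately from this mixture. The server together with the other null links is an environment, so (A3) follows.

Fix a distribution over environments from now on.

**Step 2: Removing the server's secrets.** Let $\mathsf P$ be the experiment in which the worker has a uniform input $X$ and never quits. Let $V_t$ be the final view that the environment would have, with the same coins and oracle, if the worker fell silent in place of bit $t$. Let $V_{b+1}$ be its actual final view.

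Regard this as a two-party protocol. After bit $t$, the environment privately computes $V_{t+1}$, and the parties exchange empty messages before the next prompt. It computes $V_1$ at the start. Apply the independence learner, and let $e_t$ be its view after the empty messages that follow bit $t$. Then:

- a quitter can compute $e_t$, with polynomially many queries, before it releases bit $t$;
- given $e_t$, the input $X$ and the pair $(V_t,V_{t+1})$ are within expected distance $\delta$ of independent.

Let $\mathcal E$ be the event that the worker's $b$ bits have probability at least $e^{-B}$, given the oracle and the environment's coins. Then $\mathsf P(\mathcal E)\ge1-\delta$. Put $\mathsf P'=\mathsf P(\cdot\mid\mathcal E)$.

Let $f_t$ be the density of $X$ given $e_t$ under $\mathsf P'$, and set $f_t=1$ outside the support. On $\mathcal E$, the density of $X$ given the oracle, the environment's coins, and all the bits is at most $e^B$. Averaging gives $f_t\le e^B$.

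Under $\mathsf P$, resampling $X$ from $f_t$ changes the law of $(X,e_t,V_t,V_{t+1})$ by $O(\delta)$ in total variation.

**Step 3: The signal to be cancelled.** The first two types of worker differ from the null by $\alpha/2$ times the signed density
$$g_z(x)=a(\ell_{\gamma z}(x)-1)+(\ell_{-\theta z}(x)-1)=\sum_{|S|\ge2}\kappa_{|S|}z_Sx_S.$$
Here $\kappa_j=a\gamma^j+(-\theta)^j$, so $\kappa_1=0$ and $|\kappa_j|\le2\theta^j$. Put $q_z(A)=z^\top Az-\operatorname{tr}A$ and $Y_0=XX^\top-I$. The degree-two part of $g_z(X)$ is $\frac{\kappa_2}2q_z(Y_0)$. The mean of the remainder under $f_t$ is
$$H_t(z)=\sum_{|S|\ge3}\kappa_{|S|}\hat f_t(S)z_S.$$

To handle degree two, we discard each direction once the transcript has revealed too much about it. Let $k=\lceil\sqrt d\rceil$, $P_0=I$, and $C_t=\mathbb E_{f_t}[XX^\top]-I$. Let $\Pi_t$ be the spectral projector of $P_{t-1}C_tP_{t-1}$ for the eigenvalues above $k$. Define
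$$P_t=P_{t-1}-\Pi_t,\qquad J_t=\Pi_tC_t\Pi_t,\qquad N_t=P_tC_tP_t,\qquad Y_t=P_tY_0P_t.$$
The projectors $\Pi_t$ are mutually orthogonal, and
$$P_{t-1}C_tP_{t-1}=N_t+J_t,\qquad\|N_t\|\le k,\qquad J_t\succeq k\Pi_t.$$
With $N_0=0$ and $H_0=0$, set
$$\psi_t=\frac{\kappa_2}2q_z(Y_t-Y_0-N_t)-H_t(z).$$
Then $\psi_0=0$. Since $\mathbb E_{f_t}Y_t=N_t$, we have for every $z$ and $e_t$
$$\mathbb E_{X\sim f_t}[g_z(X)+\psi_t]=0.\tag{A6}$$

**Step 4: The correction is cheap.** Let $c_t=e\|\psi_t-\psi_{t-1}\|_{L^p(z)}$. It depends on $(X,e_t)$ but not on $z$. We show that $\sum_tc_t\le1/2$ except with probability $O(\delta)$. Throughout this step we work under $\mathsf P'$, where $(f_t)_{t\ge1}$ is a martingale. We write $\Delta$ for increments.

*Discarded directions.* Fix $t$, and let $\Pi=\sum_{u\ge t}\Pi_u$ have rank $r$. Applying (A2) conditionally on $e_b$ gives
$$\mathbb E\Big[\sum_{u\ge t}\operatorname{tr}J_u\,\Big|\,e_t\Big]=\mathbb E[X^\top\Pi X-r\mid e_t]\le\mathbb E[r\mid e_t]+O(B).$$
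Since $kr\le\sum_{u\ge t}\operatorname{tr}J_u$ and $k\ge2$, the left side is $O(B)$.

Now take $t=1$. Except with probability $2\delta$, Lemma A1 gives $r=O(pB/k)$, and (A2) gives $\|\Pi X\|^2=O(pB)$. Also, $\|\Delta Y_t\|_F\le2\sqrt d\,\|\Pi_tX\|+\operatorname{rank}\Pi_t$, and at most $r$ of the $\Pi_t$ are nonzero. Hence
$$\sum_t\|\Delta Y_t\|_F\le2\sqrt{dr}\,\|\Pi X\|+r=O(pBd^{1/4}).\tag{A7}$$

*Retained directions.* By (A2),
$$\|N_t\|_F^2=\langle N_t,C_t\rangle\le O(\|N_t\|_F\sqrt B+kB),$$
so $\|N_t\|_F^2=O(kB)$. For $u\ge2$, we have $\mathbb E[\Delta N_u+J_u\mid e_{u-1}]=0$. Expanding the square yields
$$\mathbb E[\|\Delta N_u\|_F^2\mid e_{u-1}]=\mathbb E\big[\|N_u\|_F^2-\|N_{u-1}\|_F^2+2\langle N_{u-1},J_u\rangle\,\big|\,e_{u-1}\big].$$
The inner product is at most $k\operatorname{tr}J_u$. Summing over $u>t$, and bounding the term $u=t$ directly, gives $\mathbb E[\sum_{u\ge t}\|\Delta N_u\|_F^2\mid e_t]=O(kB)$. By Lemma A1 and Cauchy–Schwarz, except with probability $\delta$,
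$$\sum_t\|\Delta N_t\|_F=O(\sqrt{b\,pkB})=O(pBd^{1/4}).\tag{A8}$$

*Higher degrees.* By (A5), $p\theta^2B\le1$. So (A1) gives $\|H_t\|_*^2\le4e^2(p\theta^2B)^3$. The sequence $(H_t)_{t\ge1}$ is a martingale in a Hilbert space. Its increments are orthogonal, so $\mathbb E[\sum_{u\ge t}\|\Delta H_u\|_*^2\mid e_t]=O((p\theta^2B)^3)$. As before, except with probability $\delta$,
$$\sum_t\|\Delta H_t\|_*=O(p^2\theta^3B^2).\tag{A9}$$

Hypercontractivity gives $\|q_z(A)\|_{L^p(z)}\le\sqrt2\,p\|A\|_F$. Combining (A7)–(A9) with (A5),
$$\sum_tc_t=O\big(p^2\theta^2Bd^{1/4}+p^2\theta^3B^2\big)=O\big(c_0^2+c_0^3B^{1/2}d^{-3/8}\big).$$
Since $B=O(d^{3/4})$, this is at most $1/2$ for small $c_0$.

**Step 5: The quitting rules.** Define
$$s_t^0=1-\sum_{u\le t}c_u,\qquad s_t=s_t^0+\psi_t.$$
A quitter draws $\xi$ uniformly from $[0,1]$. It falls silent at the first $t$ with $s_t^0<\xi$ in the null link, or with $s_t<\xi$ in the attacked link. Its conditional probabilities of sending bit $t$ are $\bar s_t^0=(s_t^0)_+$ and $\bar s_t=(\min_{0\le u\le t}s_u)_+$.

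By Markov's inequality over $z$ and Step 4, outside an event of probability $O(b\delta)$ under $\mathsf P$ and $z$, we have $|\Delta\psi_t|\le c_t$ for all $t$ and $\sum_tc_t\le1/2$. Both sequences are then nonincreasing and nonnegative, so $\bar s_t-\bar s_t^0=\psi_t$. Moreover, $\|\psi_t\|_{L^2(z)}=O(d)$ always. Cauchy–Schwarz gives
$$\mathbb E|\bar s_t-\bar s_t^0-\psi_t|=O(d\sqrt{b\delta}).\tag{A10}$$

Let $T$ be any $[0,1]$-valued test of the environment's view, possibly depending on $z$, and put $T_t=T(V_t)$. Averaged over $\xi$, an attacked quitter yields the value $T_1+\sum_t\bar s_t(T_{t+1}-T_t)$, and likewise in the null. Since $V_1$ is independent of $X$, we have $\mathbb E_{\mathsf P}[g_z(X)T_1]=0$. The expectations of $T$ under the two links therefore differ by exactly
$$\frac\alpha2\sum_{t=1}^b\mathbb E_{\mathsf P}\big[(g_z(X)+\bar s_t-\bar s_t^0)(T_{t+1}-T_t)\big].$$

In each term, replace $\bar s_t-\bar s_t^0$ by $\psi_t$, at the cost (A10). Then resample $X$ from $f_t$. By Step 2, this costs $O(d\delta)$ on average over $z$, because $\mathbb E_z|g_z(x)+\psi_t|\le2a+2+O(d)$ for every $(x,e_t)$. After resampling, the term vanishes by (A6). Hence
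$$\mathbb E_z\mathrm{TV}=O(db^{3/2}\sqrt\delta)=o(1/n),$$
as Step 1 requires. □

### A.5. Proof of Corollary 1

Both proofs allow smaller values of $\gamma$, so impose also $\gamma\le c'/\sqrt m$ for a small constant $c'$. Column $j$ of the validation data has one of two laws, according to $z_j$. By Pinsker's inequality, they are within distance $1/4$. They can therefore be written as $\frac34\mathsf K+\frac14\mathsf K_{z_j}$, with a common component $\mathsf K$.

Let $\mathcal J$ be the set of columns drawn from $\mathsf K$. The attacker samples $\mathcal J$ from its posterior given $z$ and the validation data. With probability $1-o(1)$, we have $|\mathcal J|\ge d/2$. Given the validation data, $\mathcal J$, and the signs outside $\mathcal J$, the signs in $\mathcal J$ are uniform.

Apply the attacks to the coordinates in $\mathcal J$, treating the other coordinates as the workers' coins. The proofs use only $b=O(d)$ and $b=O(d^{3/4})$, respectively, so halving the dimension changes only constants. □

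### A.6. Proof of Theorem 3

Let $\mathcal H$ and $\mathcal B$ be the honest and Byzantine workers, and let $\bar x$ be the mean of the honest inputs. Since $n\ge d^5$, Chebyshev's inequality shows that, with probability $1-o(1)$, $\|\bar x-\mu\|=o(1)$ and the honest empirical covariance is at most $2I$. Fix such inputs.

We analyze exact arithmetic. Rounding $\phi_i$, $U$, and $\nu$ to a sufficiently small inverse-polynomial precision is absorbed by the slack below. It makes each inner product an $O(\log d)$-bit number.

**Lemma A3** (Filtering)**.** *Suppose the Byzantine workers have fixed legal inputs. As long as all previous calls are accurate, $M:=\frac1n\sum_iw_iy_iy_i^\top\preceq\Lambda I$. If all calls are accurate, Algorithm 1 outputs a point within $253\sqrt\beta$ of $\bar x$.*

**Proof.** We maintain three invariants:
$$M\preceq\Lambda I,\qquad2+\|\nu-\bar x\|^2\le\eta\Lambda,\qquad\sum_{\mathcal H}(1-w_i)\le\sum_{\mathcal B}(1-w_i).$$
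They hold initially, and dropouts preserve them. The second implies $\frac1n\sum_{\mathcal H}y_iy_i^\top\preceq\eta\Lambda I$. Since $\beta\le\eta/16$ and $\Lambda\ge8/\eta$, we also have $\sqrt{\beta\Lambda}\le\eta\Lambda$.

*Filtering steps.* Suppose a call triggers step 2(b). Before that call, $\frac1n\sum_iw_i\operatorname{sc}(x_i)>4\eta\Lambda$. With $h$ denoting the halved threshold, every point of positive weight has score at most $2h$. Dropouts and filtering together therefore remove normalized weight at least
$$\frac1n\sum_iw_i\min\{1,\operatorname{sc}(x_i)/h\}>2\eta\Lambda/h.$$
Honest workers lose at most $\eta\Lambda/h$, so the third invariant persists. Once $h\le4\eta\Lambda$, an accurate call has $\langle U,\hat M\rangle\le5\eta\Lambda$. The loop thus always ends with this inequality.

*Shrinking the second moment.* Each matrix $A$ added in step 2(c) satisfies $0\preceq A\preceq I$ and $\langle U,A\rangle\le3\eta$. By the Golden–Thompson inequality and $e^A\preceq I+2A$,
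$$\operatorname{tr}e^{Z+A}\le(1+6\eta)\operatorname{tr}e^Z.$$
After $K=\lceil16\ln d\rceil$ additions, $\|Z\|\le\ln d+6\eta K$. Weights only decrease, so the final $M$ is at most $2\Lambda A$ for each added $A$. Hence $\|M\|\le2\Lambda\|Z\|/K\le\Lambda/4$.

*Recentering.* In step 3,
$$\frac1n\sum_i\tilde w_iy_i-(\bar x-\nu)=\frac1n\sum_{\mathcal B}\tilde w_iy_i-\frac1n\sum_{\mathcal H}(1-w_i)y_i-\frac{|\mathcal B|}n(\bar x-\nu).$$
By Cauchy–Schwarz and the invariants, the norm is at most
$$\sqrt{\beta\Lambda/4}+\sqrt{\beta\eta\Lambda}+\beta\sqrt{\eta\Lambda}\le\sqrt{\beta\Lambda}.$$
The new center $\nu'$ thus has $\|\nu'-\bar x\|\le2\sqrt{\beta\Lambda}$. The second invariant persists because $2+4\beta\Lambda\le\eta\Lambda/2$. Also $\|\nu'-\nu\|\le0.05\sqrt\Lambda$, so the new $M$ is at most $(0.55)^2\Lambda I\preceq\Lambda I/2$.

The last pass has $\Lambda<16/\eta$, which gives the stated error. □

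Exact moments give part (a). For part (b), the main step is the following.

**Lemma A4** (Moments under adaptive dropouts)**.** *Suppose $M\preceq\Lambda I$, $\Lambda\ge1$, and all accepted answers are correct. Each worker may decide to quit after seeing all questions up to and including the current round. Then Algorithm 2 is accurate except with probability $O(1/d)$.*

**Proof.** Condition on the state at the start of the call, and consider only the workers that are live then. Define the vectors $r_{it}$ for all rounds, including those after a dropout. Put
$$\zeta_{it}=\langle r_{it},\phi_i\rangle r_{it}-\phi_i.$$
These vectors are independent and centered, with $\mathbb E\|\zeta_{it}\|^2=O(d^2)$.

Let $\tau_i$ be the first round that worker $i$ does not answer. The event $\{t\le\tau_i\}$ is determined before the questions of round $t$ are drawn. For worker $i$ and block $j$, let:

- $\bar\zeta$ be the average of $\zeta_{it}$ over the first half;
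- $\mathcal I$ be the second half, and $\omega$ the fraction of it that is answered;
- $\iota$ indicate that the worker is live when the block starts.

Since $v_{ij}=0$ unless the first half is complete, we may replace $u_{ij}$ by $u=\phi_i+\bar\zeta$. Then
$$\begin{aligned}u\,v_{ij}^\top-\omega\phi_i\phi_i^\top={}&\iota\,\bar\zeta\phi_i^\top+\frac1k\sum_{t\in\mathcal I}\mathbf 1\{t\le\tau_i\}\,u\zeta_{it}^\top\\&-(\iota-\omega)\bar\zeta\phi_i^\top-\frac1k\mathbf 1\{\tau_i\in\mathcal I\}\,u\zeta_{i\tau_i}^\top.\end{aligned}\tag{A11}$$
In Definition 3, take $\tilde w_i$ to be $w(x_i)$ times the average of $\omega$ over the blocks. It remains to bound the sum of (A11) over $i$ and $j$, divided by $nR$.

The first line of (A11) consists of orthogonal martingale differences. Its contribution has expected squared Frobenius norm
$$O\Big(\frac{d^3}{nRk}+\frac{d^4}{nRk^2}\Big)=O(1/d).$$
So it is at most $\sqrt{\beta\Lambda}/2$ except with probability $O(1/d)$.

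The second line is nonzero in at most one block per worker. To bound it for every choice of the dropout times, we claim that, except with probability $e^{-\Omega(d)}$, all unit vectors $v$ satisfy
$$\frac1n\sum_i\max_j\langle v,\bar\zeta_{ij}\rangle^2=O\Big(\frac{d\log^2d}k\Big),\qquad\frac1n\sum_i\max_t\langle v,\zeta_{it}\rangle^2=O(d\log^2d).\tag{A12}$$
For fixed $v$, the variable $\langle v,\zeta_{it}\rangle$ is a centered product of two subgaussian variables, with subexponential norm $O(\sqrt d)$. An average of $k$ such variables has norm $O(\sqrt{d/k})$. This proves (A12) in expectation.

The summands are independent over $i$ and bounded by $O(d^3)$. Since $n\ge d^5$, the Chernoff bound gives failure probability $e^{-\Omega(d^2)}$ for each $v$. The square roots of the left sides are seminorms in $v$, so a $1/2$-net of size $5^{d+1}$ proves the claim.

We also have $\frac1n\sum_i\phi_i\phi_i^\top\preceq2\Lambda I$. Applying Cauchy–Schwarz to the bilinear form, the second line contributes operator norm at most
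$$\frac1R\,O\Big(\log d\sqrt{\frac{\Lambda d}k}+\frac{d\log^2d}{k^{3/2}}\Big)=O\Big(\frac{\sqrt\Lambda\,d^{1/4}\log^2d}R\Big).$$
This is at most $\sqrt{\beta\Lambda}/2$ when $C_1$ is large. □

**Lemma A5** (Certification)**.** *Take random oracles with $\lambda=\lceil\log^2d\rceil$ and a query-bounded attacker, or Assumption 1 with $\lambda=d^{\Omega(1)}$ and an efficient attacker. Legal Byzantine inputs $x_i$ can be computed from the state after the initial commitments, using independent coins, such that every accepted answer equals $C(x_i)$ with probability $1-o(1)$. The computation is efficient if the attacker is.*

**Proof.** Just after a Merkle root is sent, run $N$ independent continuations of the whole execution. Record the first valid opening of each position, and fill the other positions with zeros.

Given the current state, this string is independent of the real continuation. A position that is validly opened with probability $\pi$ is opened in the real continuation but left unrecorded with probability $\pi(1-\pi)^N\le1/N$. There are polynomially many roots and positions, so a large polynomial $N$ makes the total $o(1)$. An opening that disagrees with a recorded one gives a hash collision, which has negligible probability. Thus, with probability $1-o(1)$, all valid openings agree with the extracted strings.

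Let $x_i$ be the decoding of the string extracted from worker $i$'s initial commitment, or $0$ if no legal decoding is found. If $y\ne C(x_i)$, that string is farther than the decoding radius from every satisfying assignment. The repeated verifier then accepts the extracted strings with probability at most $2^{-\log^2d}$. A union bound finishes the proof. □

**Part (b).** Modify the execution so that a worker is dropped whenever its answer differs from $C(x_i)$. By Lemma A5, this changes the outcome with probability $o(1)$. In the modified execution, Lemmas A3 and A4 apply inductively to all $O(\log^3d)$ calls. The error is therefore at most $253\sqrt\beta+o(1)$ with probability $1-o(1)$.

There are $O(d^{3/4}\log^5d)$ rounds, so $b=O(\lambda d^{3/4}\log^8d)$. Take $\lambda=\lceil\log^2d\rceil$ with random oracles, and $\lambda=\lceil d^{\varepsilon/2}\rceil$ under Assumption 1.

**Part (c).** Let $\mathbf x$ be all inputs, including the extracted ones. Let $\boldsymbol\tau$ be the dropout times and $\mathbf r$ the encrypted sign vectors. By Lemma A5 and the correctness of evaluation, with probability $1-o(1)$ the output equals the result $\mathrm{Out}(\mathbf x,\boldsymbol\tau,\mathbf r)$ of running Algorithm 1 in the clear with the estimator (1).

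The interaction never uses the secret key. The extraction of $\mathbf x$ precedes key generation, and its continuations generate their own keys. The event $\|\mathrm{Out}-\bar x\|>253\sqrt\beta$ is efficiently decidable from $(\mathbf x,\boldsymbol\tau,\mathbf r)$. By semantic security, its probability changes negligibly when the encryptions of $\mathbf r$ are replaced by encryptions of zeros.

After this replacement, $(\mathbf x,\boldsymbol\tau)$ is independent of $\mathbf r$. Given $(\mathbf x,\boldsymbol\tau)$ and the earlier calls, (1) is an unbiased estimate of $\frac1n\sum_{i\text{ live}}\phi_i\phi_i^\top$. Its expected squared Frobenius error is $O(d^4/n)=O(1/d)$. So all calls are accurate with probability $1-o(1)$, and Lemma A3 applies.

Each worker sends $\mathrm{poly}(\lambda,\log d)$ bits. Taking $\lambda$ to be a sufficiently small power of $d$ gives $b=O(d^\varepsilon)$. □
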